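# Provable Recovery of Curved Features from Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks appear to store more features than they have dimensions, and some of these features are curved manifolds rather than directions. For directions, the theory of sparse dictionary learning says when the activations determine the features. We develop such a theory for manifolds by applying the slot-recombination idea from additive object-centric decoders to sparse, overcomplete dictionaries. For curved analytic features of arbitrary shape in generic position, each with its own intensity, finitely many noiseless samples determine the dictionary as soon as the ambient dimension exceeds the active dimension. This threshold is optimal, and it depends neither on the number of features nor on which of them co-occur. When linear features are also present, we give the exact co-occurrence condition for recovery under an analogue of the classical dimension bound. Features without intensities are recovered up to translations with one additional dimension.

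## 1 Introduction

Understanding a trained network starts with splitting its activations into meaningful parts. The superposition hypothesis holds that each activation is a sum of a few features from a very large dictionary (Elhage et al., 2022), and sparse autoencoders try to learn this dictionary (Bricken et al., 2023). Their output can be trusted only if the activations determine the dictionary.

When every feature is a direction, this question is well understood (Aharon et al., 2006; Hillar and Sommer, 2015; Garfinkle and Hillar, 2019). Language models, however, also use circles and other curved features (Engels et al., 2025; Modell et al., 2025), which the linear recovery conditions do not cover (Shi et al., 2026). A recent theorem shows that sparse sums of manifolds are generically decodable when the dictionary is *given* (arXiv:2612.35140). To our knowledge, it has remained open when an *unknown* dictionary of manifolds is determined by its sparse sums.

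We answer this question with an idea from object-centric learning. Wiedemer et al. (2024) showed that an additive decoder which is correct on a thin set of slot combinations is correct on all recombinations of those slots, and they used decoded recombinations to constrain an encoder. We apply this idea to a rival dictionary. If the rival is as economical as the truth, then recombinations of nearby rival codes must decode to sums of true features. This consistency forces each true curved feature to be controlled by a single rival slot.

Sec. 2 divides the problem into a local and a global challenge, which Thms. 1 and 2 resolve. Together they give our main result, Thm. 3: curved features are always recovered, and the only remaining ambiguity is the absorption of linear features. The recovered dictionary extends to combinations that were never observed (Cor. 4). Thm. 5 treats features without intensities, and Sec. 6 shows what fails when assumptions are removed.

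**Notation.** We write $[K]=\{1,\dots,K\}$. Manifolds are real analytic, second countable and without boundary, and submanifolds are embedded. For a point $a$ of a submanifold $A\subset\mathbb R^N$ and a vector $\nu\perp T_aA$, the second fundamental form $Q^\nu_a$ is the symmetric form on $T_aA$ satisfying
$$Q_a^\nu(\partial_u\gamma,\partial_v\gamma)=\langle\nu,\partial_u\partial_v\gamma\rangle$$
for every smooth map $\gamma$ into $A$, at every point that $\gamma$ sends to $a$.

## 2 Problem Setup

Informally, a feature has a value, such as a time of day, and an intensity. The value selects a direction, the intensity scales it, and the active features are added. This is the model of Modell et al. (2025), except that we also permit negative intensities.

**Definition 1 (Feature).** A *feature of dimension $d$* is a union $A\subset\mathbb R^N$ of lines through the origin, where these lines form a compact connected $(d-1)$-dimensional submanifold of projective space. It is *linear* if $d=1$. It is *curved* if $d\ge2$ and $\ker Q_a^\nu=\mathbb Ra$ for some $a\in A\setminus\{0\}$ and some $\nu\perp T_aA$.

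The kernel always contains $a$, so curvature asks for no further flat direction at a single point. Every two-dimensional feature other than a plane is curved. So is the cone over *any* compact connected submanifold of positive dimension in an affine hyperplane that misses the origin (Lem. 8).

A *dictionary* consists of features $A_1,\dots,A_K$ of dimensions $d_i$, each linear or curved. Let $\Lambda\subseteq[K]$ index the linear ones. A *design* $\mathcal S$ is a family of nonempty supports $S\subseteq[K]$ that covers $[K]$. A data point with support $S\in\mathcal S$ is
$$x=f(z)=\sum_{i\in S}a_i,\qquad z=(a_i)_{i\in S}\in Z_S:=\prod_{i\in S}(A_i\setminus\{0\}).\tag{1}$$

Given their supports, the sample points are independent, and each $z$ has a density on $Z_S$. This density is otherwise arbitrary. It may live on a tiny open set, allow only positive intensities, or make the features strongly dependent. The learner sees only $x$.

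For $S\subseteq[K]$, let $r_S=\sum_{i\in S}d_i$ and $L_S=\sum_{i\in S\cap\Lambda}A_i$. Two numbers will be compared with $N$:
$$r=\max_{S\in\mathcal S}r_S,\qquad s=\max_{S\in\mathcal S}\Big(|S\cap\Lambda|+\max_{i\in S\setminus\Lambda}d_i\Big)\le r,$$
where an empty maximum is zero. We call $r$ the *active dimension*.

Only the placement of the features is generic. We fix arbitrary linear or curved features $A_i^0$, set $A_i=W_iA_i^0$, and make claims for Lebesgue-almost every $W=(W_1,\dots,W_K)\in(\mathbb R^{N\times N})^K$. The rival dictionary is subject to no genericity or curvature assumption.

**Definition 2 (Candidate).** A *candidate* with $\hat K$ slots consists of analytic maps $\psi_j:\Theta_j\to\mathbb R^N$, where $\Theta_j$ is a connected manifold of dimension $\hat d_j-1\ge0$. A *code* is a support $\hat S\subseteq[\hat K]$ together with $t=(\rho_j,\theta_j)_{j\in\hat S}$, where $\rho_j\in\mathbb R$ and $\theta_j\in\Theta_j$. It is decoded additively:
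$$\hat f(t)=\sum_{j\in\hat S}\rho_j\psi_j(\theta_j).\tag{2}$$
The learned features are $B_j=\{\rho\psi_j(\theta):\rho\in\mathbb R,\ \theta\in\Theta_j\}$. In a *model class with $p$ parameters*, each $\psi_j$ is jointly analytic in $\theta_j$ and a parameter $\omega$ from an open subset of $\mathbb R^p$.

Networks with $p$ weights and tanh, softplus or GELU activations form such a class. A single candidate is a class with $p=0$.

We measure the sparsity of true and learned codes by the *costs*
$$c(S)=\sum_{i\in S}\Big(d_i-\frac1N\Big),\qquad \hat c(\hat S)=\sum_{j\in\hat S}\Big(\hat d_j-\frac1N\Big).$$
The cost counts the real numbers in a code and breaks ties against merging several features into one slot. When all dimensions agree, it is proportional to the usual $\ell_0$ sparsity.

**Definition 3 (Fit and recovery).** A candidate *fits* a sample if every sample point, with true support $S$, equals $\hat f(t)$ for a code with $\hat c(\hat S)\le c(S)$. It *recovers* the dictionary if $\hat K=K$ and there is a permutation $\pi$ such that, for all $i$, $\hat d_{\pi(i)}=d_i$, $B_{\pi(i)}\subseteq A_i$, and $B_{\pi(i)}$ contains a nonempty open piece of $A_i$.

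An open piece determines its feature by analytic continuation. Passing from fit to recovery poses two challenges.

**Challenge 1: Separation.** Within one support we observe only sums. The linear spans of the active features may be dependent and may fill $\mathbb R^N$, so no linear projection need isolate a feature.

**Challenge 2: Gluing.** Supports are hidden, and a candidate may use the same slot for different purposes on different data. The decompositions of the individual supports must be joined into one dictionary.

## 3 Feature Recovery in Theory

We address the two challenges in turn. Complete proofs are in App. A.

### 3.1 Separation via Recombination

Some ambiguity within a support is unavoidable. The linear features can be replaced by any basis of $L_S$, and vectors from $L_S$ can be added to the curved features. The next definition allows exactly these changes.

**Definition 4 (Matching).** A learned support $\hat S$ *matches* $S$ if there is a bijection $\sigma:S\to\hat S$ with $\hat d_{\sigma(i)}=d_i$ such that:

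1. The vectors $\psi_{\sigma(i)}$, $i\in S\cap\Lambda$, form a basis of $L_S$.
2. For each curved $i\in S$, on some nonempty open set we have $\psi_{\sigma(i)}(\theta)\in e_i(\theta)+L_S$ with $e_i(\theta)\in A_i\setminus\{0\}$. The multiples of these vectors $e_i(\theta)$ cover an open piece of $A_i$.

**Theorem 1 (Separation).** *Let $N>r$. For almost every $W$, and every model class with $p$ parameters, the following holds almost surely over a finite sample. For any member of the class and any codes that reconstruct the sample, all but at most $p$ sample points satisfy $\hat c(\hat S)\ge c(S)$. At each of these points where equality holds, $\hat S$ matches $S$ and*
$$\rho_{\sigma(i)}\psi_{\sigma(i)}(\theta_{\sigma(i)})\in a_i+L_S\qquad\text{for every curved }i\in S.$$

Outside $p$ points that the model may memorize, reconstructing a sample point implies reconstructing its neighbours. If the code has minimal dimension, the codes of these neighbours fill an open box. Every recombination of slots within the box therefore decodes to a sum of true features:
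$$\sum_{j\in\hat S}\rho_j\psi_j(\theta_j)=\sum_{i\in S}a_i(t)\qquad\text{for all $t$ in the box.}\tag{3}$$
Curvature implies that changing a learned intensity can only rescale the $a_i$. Additivity then implies that a slot which rescales $a_i$ also determines its direction. No two slots can both do this for a curved feature.

### 3.2 Gluing via Minimality

To remove the terms in $L_S$, we compare supports. Define the *companions* of feature $i$ as the linear features that are active whenever $i$ is:
$$C(i)=\{l\in\Lambda\setminus\{i\}:\ \text{every }S\in\mathcal S\text{ containing }i\text{ contains }l\}.$$

**Theorem 2 (Gluing).** *Let $N>r$, and let $N\ge2s$ if $\Lambda\ne\emptyset$. For almost every $W$, any candidate that matches every $S\in\mathcal S$ has $\hat K\ge K$. If $\hat K=K$, there is a dimension-preserving permutation $\pi$ with*
$$B_{\pi(i)}\subseteq A_i+L_{C(i)}\qquad\text{for all }i.\tag{4}$$
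*If in addition no feature has a companion, the candidate recovers the dictionary.*

### 3.3 Combining the Two Steps

**Theorem 3 (Recovery from superposition).** *Let $N>r$, and let $N\ge2s$ if $\Lambda\ne\emptyset$. The following hold for almost every $W$.*

1. *Fix a model class with $p$ parameters and at most $K$ slots, and draw a sample with at least $p+1$ points from each $S\in\mathcal S$. Almost surely, every member that fits the sample has $K$ slots and satisfies (4). If no feature has a companion, it recovers the dictionary.*
2. *If some feature has a companion, a candidate with $K$ slots fits every sample without recovering the dictionary.*

A dictionary of curved features has no companions. It is therefore recovered **for every design and every $K$ as soon as $N\ge r+1$**, which is optimal by Prop. 6. For a linear dictionary with $k$ active features, the hypotheses reduce to $N\ge2k$ and the singleton intersection property of Garfinkle and Hillar (2019).

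Additivity extends recovery to supports outside the design. Adapting a notion of Wiedemer et al. (2024), call a set of data points *slot-supported* if every line of every feature occurs in it.

**Corollary 4 (Unseen combinations).** *Let $N\ge2r$, and suppose no feature has a companion. For almost every $W$ the following holds. Suppose a candidate with at most $K$ slots fits a slot-supported data set that has positive measure in each $Z_S$, $S\in\mathcal S$. Then $B_{\pi(i)}=A_i$ for all $i$. Moreover, for every $S\subseteq[K]$ with $r_S\le r$, each sum $\sum_{i\in S}a_i$ has a code of total dimension at most $r$. In every such code, the nonzero summands are the true ones.*

### 3.4 Fixed Intensities via Irreducibility

A circle centred at the origin sweeps out a flat plane when its intensity varies. Such a feature is better modelled with a fixed intensity. In this variant, the features are $M_i=W_iM_i^0$ for compact connected submanifolds $M_i^0\subset\mathbb R^N$ of dimension $d_i\ge1$, and $Z_S=\prod_{i\in S}M_i$. Candidates decode by $\hat f(t)=\sum_{j\in\hat S}\psi_j(\theta_j)$, with $\hat d_j=\dim\Theta_j\ge1$. Cost and fit are unchanged.

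Call $M$ *irreducible* if no open piece of it has a regular parametrization $\alpha(u)+\beta(v)$ in which both $u$ and $v$ have positive dimension. Every curve is irreducible, whereas a product of two circles is not.

**Theorem 5 (Fixed intensities).** *Let every $M_i^0$ be irreducible and let $N\ge r+2$. For almost every $W$, take a model class and sample as in Thm. 3(1). Almost surely, every member that fits the sample has $K$ slots. There are then a permutation $\pi$ and vectors $b_i$ such that the image of $\psi_{\pi(i)}$ lies in $M_i+b_i$ and contains an open piece of it, and*
$$\sum_{i\in S}b_i=0\qquad\text{for all }S\in\mathcal S.\tag{5}$$

Every translation satisfying (5) leaves the data unchanged. The translations are thus forced to vanish exactly when the indicator vectors of the design span $\mathbb R^K$.

## 4 Feature Recovery in Practice

**Sparsity.** If $k$ features of equal dimension are active in every sample, a top-$k$ architecture with slots of that dimension meets the cost condition automatically. In general, the learner need not know the true costs. By Thm. 1 with $p=0$, the true dictionary minimizes expected cost among all candidates that reconstruct exactly, and every minimizer attains the true cost almost surely. Minimizing expected cost first and the number of slots second therefore gives the conclusion of Thm. 2.

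**Reading features off the data.** The summands can also be computed from local geometry. At a regular point (App. A.2), let $T$ be the tangent space of the data manifold. The common kernel of its second fundamental forms is $R=\operatorname{span}\{a_i\}$. Extend $v=\sum_iv_ia_i\in R$ to a vector field with values in $R$, and differentiate along $u\in T$. This gives
$$\partial_uv\equiv\sum_i v_i\,\Pi_iu\pmod R,$$
where $\Pi_i$ is the projection onto the $i$-th summand of $T=\bigoplus_iT_{a_i}A_i$. For generic $v$, the eigenspaces of this operator on $T/R$ reveal the projections of the curved features. The vector $v$ whose operator equals $\Pi_i$ is then $a_i$, modulo $L_S$.

**The encoder.** Our theorems allow codes to be produced in any way, and so they do not make a trained encoder correct on unseen supports. Cor. 4 shows that decoded recombinations have unambiguous summands. These can serve as training targets, as in the consistency loss of Wiedemer et al. (2024).

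## 5 Related Work

**Uniqueness of sparse dictionaries.** Aharon et al. (2006), Hillar and Sommer (2015) and Garfinkle and Hillar (2019) prove uniqueness for linear dictionaries, and the last also prove stability under noise. Our treatment of the linear features follows their method of intersecting supports. Chanin et al. (2024) observed feature absorption empirically, and (4) describes its exact counterpart in our model.

**Manifolds in superposition.** Sparse sums of manifold-valued features appear in Chen et al. (2018), Engels et al. (2025) and Modell et al. (2025). The closest theorem is that of arXiv:2612.35140. For a given dictionary of generically embedded manifolds, it shows that almost every point has a determined decomposition when the active dimension is below the ambient one. For curved features with intensities, Thm. 3 determines the dictionary itself at that threshold.

**Additive decoders.** Wiedemer et al. (2024), building on Brady et al. (2023), assume that all slots are present and that different slots affect disjoint observed coordinates. Our irreducibility is a geometric analogue of theirs. Lachapelle et al. (2023) allow overlap but require linearly independent first and second derivatives. This needs $N\ge\sum_i d_i(d_i+3)/2$ and fails for every feature with a free intensity. None of these works treats overcomplete dictionaries with hidden supports.

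**Geometric tools.** That the tangent space of a sum of cones is constant along the span of the summands is Terracini's lemma. Chiantini and Ciliberto (2002) and Chiantini et al. (2014) use the associated curvature conditions to decompose points over a known variety. The operators in Sec. 4 are classical for varieties with degenerate Gauss maps (Akivis and Goldberg, 2004). Lem. 10 is a Whitney-type dimension count, and Lem. 11 adapts the parameter counting of Sontag (2002).

## 6 Examples

### 6.1 Illustrating the Theory

Take any number of circles, each lying in an affine plane that misses the origin and each with its own intensity. Divide them into groups of $k\ge2$, and let every sample activate exactly one group. Then $r=2k$, so Thm. 3 recovers every circle in dimension $N=2k+1$.

Two features of a group are never observed apart. Each spans three dimensions, so the data of every group span all of $\mathbb R^N$. With linear features, the same design would determine no individual feature in any dimension.

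### 6.2 Removing the Assumptions

**Proposition 6 (The threshold is optimal).** *Suppose $d_i<N$ for all $i$ and $r_S\ge N$ for all $S\in\mathcal S$. For almost every $W$ and almost every finite sample, some candidate with $K$ slots fits the sample without recovering the dictionary.*

The tie-break in the cost is also needed. Without it, a single slot of dimension $r_S$ could represent all sums over $S$ at no extra cost. Likewise, without a bound on $\hat K$, every support could receive its own slots and its own basis of $L_S$.

## 7 Discussion

**Limits of the guarantees.** Our results assume noiseless data, analytic features and exact fitting. They give no noise bounds and do not show that gradient descent finds a fitting model.

**Extensions of the theory.** The threshold is sharp for curved features with intensities. For fixed intensities we leave the case $N=r+1$ open, and for mixed dictionaries we do not show that $N\ge2s$ is necessary. We also do not cover dictionaries that combine fixed and free intensities, or features that are neither linear nor curved in the sense of Def. 1.

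**Conclusion.** Curvature makes features easier to identify. A direction must be seen in several contexts before it can be told apart from its neighbours, while a dictionary of curved features is determined by one context per feature.

## References

- M. Aharon, M. Elad, A. Bruckstein. On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them. *Linear Algebra Appl.*, 2006.
- M. Akivis, V. Goldberg. *Differential Geometry of Varieties with Degenerate Gauss Maps*. Springer, 2004.
- *Are feature discovery algorithms geometrically biased?* arXiv:2612.35140, 2026.
- E. Bierstone, P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 1988.
- J. Brady et al. Provably learning object-centric representations. *ICML*, 2023.
- T. Bricken et al. Towards monosemanticity. *Transformer Circuits Thread*, 2023.
- D. Chanin et al. A is for absorption. arXiv:2409.14507, 2024.
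- Y. Chen, D. Paiton, B. Olshausen. The sparse manifold transform. *NeurIPS*, 2018.
- L. Chiantini, C. Ciliberto. Weakly defective varieties. *Trans. AMS*, 2002.
- L. Chiantini, G. Ottaviani, N. Vannieuwenhoven. An algorithm for generic and low-rank specific identifiability of complex tensors. *SIAM J. Matrix Anal. Appl.*, 2014.
- N. Elhage et al. Toy models of superposition. *Transformer Circuits Thread*, 2022.
- J. Engels et al. Not all language model features are one-dimensionally linear. *ICLR*, 2025.
- C. Garfinkle, C. Hillar. On the uniqueness and stability of dictionaries for sparse representation of noisy signals. *IEEE Trans. Signal Process.*, 2019.
- C. Hillar, F. Sommer. When can dictionary learning uniquely recover sparse data from subsamples? *IEEE Trans. Inf. Theory*, 2015.
- S. Lachapelle, D. Mahajan, I. Mitliagkas, S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.
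- A. Modell, P. Rubin-Delanchy, N. Whiteley. The origins of representation manifolds in large language models. arXiv:2505.18235, 2025.
- D. Shi, X. Li, A. Han, J. M. Hernández-Lobato. Feature superposition in neural networks: from theory to practice. arXiv:2609.06862, 2026.
- E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 2002.
- T. Wiedemer, J. Brady, A. Panfilov, A. Juhos, M. Bethge, W. Brendel. Provable compositional generalization for object-centric learning. *ICLR*, 2024. arXiv:2310.05327.

## A Lemmas and Proofs

### A.1 Analytic Tools

We use Sard's theorem and two standard facts.

- **(F1)** The zero set of a nonzero analytic map on a connected manifold is a countable union of submanifolds of smaller dimension, and hence is null (see Bierstone and Milman, 1988).
- **(F2)** If an analytic map on a connected manifold sends a nonempty open set into a closed submanifold, it sends every point there. This is the identity theorem applied to local equations of the submanifold.

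The true dictionary is itself a candidate. For this, let $\Theta_i$ be a connected component of the set of unit vectors in $A_i$, and put $\psi_i(\theta)=\theta$. Every line of $A_i$ meets $\Theta_i$.

**Lemma 7 (Continuation).** *Let $A$ be a feature in a vector space $V$. If $\Theta$ is connected and an analytic map $g:\Theta\to V$ sends a nonempty open set into $A$, then $g(\Theta)\subseteq A$.*

*Proof.* Let $O$ be the interior of $g^{-1}(A)$. By connectedness, it suffices to show that every coordinate ball meeting $O$ lies in $g^{-1}(A)$. Restrict $g$ to a segment in such a ball that starts in $O$, and call the resulting curve $\gamma(u)$. If $\gamma\equiv0$, it lies in $A$.

Otherwise, near each $u_0$ we have $\gamma(u)=(u-u_0)^m\eta(u)$ with $\eta$ analytic and $\eta(u_0)\ne0$. Hence $u\mapsto\mathbb R\gamma(u)$ extends to an analytic curve in projective space. By (F2) this curve stays among the lines of $A$, so the whole segment is mapped into $A$. ∎

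**Lemma 8 (Curvature).**

1. *On a compact connected submanifold $M\subset\mathbb R^N$ of positive dimension, almost every point has a nondegenerate form $Q_a^\nu$.*
2. *If such an $M$ lies in an affine hyperplane missing the origin, its cone is curved. So is every two-dimensional feature other than a plane.*
3. *On a curved feature, almost every $a$ admits a normal $\nu$ with $\ker Q_a^\nu=\mathbb Ra$.*

*Proof.* (1) Let $a$ maximize the norm on $M$. Every curve $\gamma$ in $M$ through $a$ satisfies $\langle a,\gamma'\rangle=0$ and $\langle a,\gamma''\rangle\le-|\gamma'|^2$ there. Thus $Q_a^a$ is negative definite. In local analytic frames, $\det Q^\nu$ is a polynomial in $\nu$ with analytic coefficients. By connectedness and (F1), the points where all coefficients vanish form a null set.

(2) If $M\subset\{x:\langle e,x\rangle=1\}$, then $\nu=a-|a|^2e$ is normal to the cone at $a$. Its form agrees with $Q_a^a$ on $T_aM$, so its kernel is $\mathbb Ra$. For a two-dimensional feature, locally written as $\rho\gamma(u)$, failure of curvature means that $\gamma''\in\operatorname{span}(\gamma,\gamma')$ everywhere. This span is then constant, and the feature is a plane.

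(3) Apply the determinant argument of (1) on $T_aA/\mathbb Ra$, over the connected manifold of lines. ∎

### A.2 Generic Position

Almost every $W_i$ is invertible, and we assume this throughout. For $z\in Z_S$, write $T_i=T_{a_i}A_i$, $T=\sum_iT_i$ and $Q_i^\nu=Q_{a_i}^\nu$. Call $z$ *regular* if the $T_i$ are linearly independent and some $\nu\perp T$ has $\ker Q_i^\nu=\mathbb Ra_i$ for all $i\in S$. Regularity is an open condition, and $Df$ is injective at regular points.

**Lemma 9 (Regular points).** *If $r_S<N$, then for almost every $W$, almost every $z\in Z_S$ is regular.*

*Proof.* Fix nonzero points $a_i^0\in A_i^0$ with tangent spaces $T_i^0$ and normals $\nu_i$ as in Lem. 8(3). For linear features, any normal will do. By Fubini's theorem, it suffices to show that $(W_ia_i^0)_{i\in S}$ is regular for almost every $W$.

Let $J(W)$ be the $N\times r_S$ matrix obtained by applying each $W_i$ to an orthonormal basis of $T_i^0$. Let $\mathbf e_N$ be the last coordinate vector, and set
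$$G=J^\top J,\qquad \nu(W)=\big(\det(G)I-J\operatorname{adj}(G)J^\top\big)\mathbf e_N .$$
Then $\nu(W)$ is polynomial in $W$, and $J^\top\nu(W)=0$. The form $Q_i^{\nu(W)}$ pulls back to the form of $A_i^0$ with normal $W_i^\top\nu(W)$. Let $\Delta_i(W)$ be its determinant on a fixed complement of $\mathbb Ra_i^0$ in $T_i^0$, with $\Delta_i=1$ for linear features. Regularity holds wherever the polynomial $\det(G)\prod_i\Delta_i$ is nonzero.

It remains to find one $W$, possibly singular, at which this polynomial is nonzero. Assign to the features disjoint blocks of $d_i$ rows among the first $r_S$ rows. Let $W_i$ have the chosen basis of $T_i^0$ as the rows of its block, $\nu_i$ as its last row, and zeros elsewhere. Then $G=I$, $\nu(W)=\mathbf e_N$ and $W_i^\top\nu(W)=\nu_i$, so every factor is nonzero. ∎

**Lemma 10 (Unique codes).** *The following hold for almost every $W$.*

1. *If $r_S+r_{S'}\le N$ and $\sum_{i\in S}a_i=\sum_{i\in S'}a_i'$ with $a_i,a_i'\in A_i$, then $a_i=a_i'$ for all $i$. Absent terms are read as zero.*
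2. *If $N\ge2s$, then $T_aA_i\cap L_S=\{0\}$ for all $S\in\mathcal S$, all curved $i\in S$ and all $a\in A_i\setminus\{0\}$.*
3. *If $i\ne i'$ and $d_{i'}<N$, then $A_i\not\subseteq A_{i'}$.*

*Proof.* Let $y\mapsto(u_i(y))_i$ be a smooth, nowhere zero map on a manifold of dimension less than $N$. The map $(W,y)\mapsto\sum_iW_iu_i(y)$ is a submersion onto $\mathbb R^N$. Its zero set therefore has smaller dimension than the space of all $W$, and it projects to a null set of $W$.

For (1), take $u_i=\rho_i\theta_i-\rho_i'\theta_i'$, where $\theta_i$ and $\theta_i'$ are unit vectors of $A_i^0$. Restrict to $u\ne0$ and normalize $(\rho,\rho')$ to unit length. This leaves $r_S+r_{S'}-1<N$ dimensions.

For (2), let $u_i$ be tangent to $A_i^0$ at a unit vector, let $u_l\in A_l^0$ for $l\in S\cap\Lambda$, and normalize $u$. This leaves $2d_i+|S\cap\Lambda|-2<2s$ dimensions.

For (3), almost every $W_i$ sends a fixed nonzero vector of $A_i^0$ outside the null set $A_{i'}$. ∎

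### A.3 From Samples to Neighbourhoods

**Lemma 11 (At most $p$ points are memorized).** *Fix a dictionary and a model class with $p$ parameters. Almost every sample $z^1,\dots,z^n$ has the following property. Whenever a parameter $\omega$ and codes $t^1,\dots,t^n$ reconstruct the sample, all but at most $p$ indices $m$ admit an analytic map $\tau$ with*
$$\tau(z^m)=t^m,\qquad \hat f_\omega\circ\tau=f .$$
*Here $\tau$ is defined near $z^m$ and takes values in the codes with the same support as $t^m$.*

*Proof.* There are finitely many choices of true and learned supports, so fix one. The incidence set
$$I=\{(\omega,(t^m)_m,(z^m)_m):\ \hat f_\omega(t^m)=f(z^m)\text{ for all }m\}$$
is a countable union of connected submanifolds by (F1). We may assume that the projection to $\omega$ has constant rank on each. Indeed, the points of submaximal rank form a countable union of submanifolds of smaller dimension, and we repeat the argument on these.

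By Sard's theorem, almost every sample is a regular value of the projection of every piece to $(z^m)_m$. Take a point of $I$ above such a sample, lying in a piece $\Sigma$. Let $F\subseteq\Sigma$ be the submanifold through this point on which $\omega$ is constant. Its codimension in $\Sigma$ is at most $p$. Hence its tangent space projects onto a subspace $V$ of codimension at most $p$ in the tangent space of the sample.

Whenever $V$ fails to project onto the factor of $z^m$, some nonzero linear functional on that factor annihilates $V$. Functionals on different factors are independent, so this happens for at most $p$ indices. For every other index, the map from $F$ to $z^m$ is a submersion at our point. A local section of this map gives $\tau$. ∎

### A.4 Proof of Theorem 1

By Lem. 9, all sample points are regular almost surely. Consider a point for which Lem. 11 provides $\tau$, and let $\hat r=\sum_{j\in\hat S}\hat d_j$.

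**Step 1: Recombinations decode to true sums.** Since $\hat f\circ\tau=f$ and $Df$ is injective, $\hat r\ge r_S$. If $\hat r>r_S$, then $|\hat S|\le\hat r$ and $r_S+1\le N$ give
$$\hat c(\hat S)\ge(r_S+1)(1-1/N)\ge r_S>c(S).$$

We may thus assume $\hat r=r_S$, so that $\tau$ is a local diffeomorphism. Restrict its inverse $t\mapsto(a_i(t))_i$ to a coordinate box around the given code on which all values are regular. Then (3) holds on this box, and $D\hat f$ is injective with image $T$.

**Step 2: Learned intensities only rescale true summands.** Fix a slot $j$ and any coordinate $v$ of $t$. The derivative $\partial_v\partial_{\rho_j}\hat f$ is zero unless $v$ is a coordinate of $\theta_j$. In that case it equals $\partial_v\psi_j$, which lies in $T$ because $\rho_j\partial_v\psi_j=\partial_v\hat f$ is a nonzero vector of $T$. Pairing with the normal $\nu$ from the definition of regularity gives
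$$0=\langle\nu,\partial_v\partial_{\rho_j}\hat f\rangle=\sum_{i\in S}Q_i^\nu(\partial_{\rho_j}a_i,\partial_va_i).$$

As $v$ varies, the tuples $(\partial_va_i)_i$ span $\prod_iT_i$. Therefore
$$e_{ij}:=\partial_{\rho_j}a_i\in\ker Q_i^\nu=\mathbb Ra_i,\qquad \psi_j(\theta_j)=\sum_{i\in S}e_{ij}.\tag{6}$$

**Step 3: The true encoder is additive in the learned slots.** Differentiate the second identity of (6) along a coordinate $v$ that does not belong to $\theta_j$. The left side gives zero. Each $e_{ij}$ is an analytic scalar multiple of $a_i$, so $\partial_ve_{ij}\in T_i$. Independence of the $T_i$ forces $\partial_ve_{ij}=0$, and thus $e_{ij}$ depends only on $\theta_j$.

Substituting (6) into (3) and using independence again yields
$$a_i(t)=\sum_{j\in\hat S}\rho_je_{ij}(\theta_j).\tag{7}$$

**Step 4: A curved feature belongs to one slot.** Let $i$ be curved. By (7), some $e_{ij}$ is not identically zero. Suppose this holds for two slots $j\ne j'$. Recombine values of $\theta_j$ and $\theta_{j'}$ into a single code at which both vectors are nonzero. Near that code,
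$$\mathbb Re_{ij}(\theta_j)=\mathbb Ra_i(t)=\mathbb Re_{ij'}(\theta_{j'}),$$
so the line $\mathbb Ra_i(t)$ is constant. This is impossible, because $a_i(t)$ ranges over an open piece of $A_i$ and $d_i\ge2$.

Hence there is a unique slot $\sigma(i)$ with $e_i:=e_{i\sigma(i)}\not\equiv0$, and $a_i=\rho_{\sigma(i)}e_i(\theta_{\sigma(i)})$ throughout the box. In particular, $e_i$ vanishes nowhere, and $\hat d_{\sigma(i)}\ge d_i$.

**Step 5: Counting slots.** At most $|S\setminus\Lambda|$ slots lie in the image of $\sigma$. By (6), every other slot has $\psi_j\in L_S$. The vectors $\psi_j=\partial_{\rho_j}\hat f$ are independent, so there are at most $|S\cap\Lambda|$ such slots. Thus $|\hat S|\le|S|$, which means $\hat c(\hat S)\ge c(S)$.

If equality holds, then $\sigma$ is injective and the remaining slots form a basis of $L_S$. Since $\hat r=r_S$, these slots have dimension one, and $\hat d_{\sigma(i)}=d_i$ for curved $i$. Extend $\sigma$ to a bijection $S\to\hat S$. For curved $i$, (6) now reads $\psi_{\sigma(i)}\in e_i+L_S$. This proves the matching and, after multiplication by $\rho_{\sigma(i)}$, the claim about the summands. ∎

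### A.5 Proof of Theorem 2

Take $W$ as in Lem. 10 and fix one matching for each $S\in\mathcal S$. We say that slot $\sigma(i)$ *serves* $i$ in $S$. When $\Lambda\ne\emptyset$, we apply Lem. 10(1) only to sets consisting of the linear features of one support and at most one of its curved features. Each such set has total dimension at most $s\le N/2$.

**Step 1: Continuation.** We claim that if $j$ serves a curved $i$ in $S$, then
$$B_j\subseteq A_i+L_S.\tag{8}$$
Let $q:\mathbb R^N\to\mathbb R^N/L_S$ be the quotient map. It is injective on $A_i$ and an immersion on $A_i\setminus\{0\}$. This is trivial if $\Lambda=\emptyset$, and otherwise it follows from Lem. 10(1) and (2). An injective immersion of a compact manifold is an embedding, so $q(A_i)$ is a feature. Applying Lem. 7 to $q\circ\psi_j$ proves (8).

**Step 2: Curved features need distinct slots.** Suppose $j$ serves a curved $i$ in $S$ and a curved $i'\ne i$ in $S'$.

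If $\Lambda\ne\emptyset$, some value of $\psi_j$ equals $e+\ell$ with $e\in A_i\setminus\{0\}$ and $\ell\in L_S$. By (8), this value also lies in $A_{i'}+L_{S'}$, contradicting Lem. 10(1).

If $\Lambda=\emptyset$, then $A_{i'}\supseteq B_j$ contains an open piece of $A_i$. By (F2) in projective space, $A_i\subseteq A_{i'}$, contradicting Lem. 10(3).

The curved features therefore use at least $K-|\Lambda|$ slots, each of dimension at least two.

**Step 3: Linear features need $|\Lambda|$ slots.** Choose $w_l$ spanning $A_l$ for each $l\in\Lambda$. A slot $j$ that serves a linear feature in $S$ has $\psi_j=\sum_l\beta_j(l)w_l$ for some $\beta_j\in\mathbb R^{S\cap\Lambda}\subseteq\mathbb R^\Lambda$. By Lem. 10(1), the vector $\beta_j$ is the same for every support in which $j$ serves.

For each $S$, the corresponding vectors $\beta_j$ form a basis of $\mathbb R^{S\cap\Lambda}$. Together they span $\mathbb R^\Lambda$, so at least $|\Lambda|$ one-dimensional slots are used. This proves $\hat K\ge K$.

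**Step 4: The case $\hat K=K$.** Each curved $i$ is now served by a single slot $\pi(i)$. By (8), every vector of $B_{\pi(i)}$ lies in $A_i+L_S$ for all $S\ni i$. If $\Lambda=\emptyset$, this is already (4). Otherwise, Lem. 10(1) shows that all these decompositions agree. Their linear part then uses only features common to all $S\ni i$, which proves (4) for $i$.

The vectors $\beta_j$ now form a basis of $\mathbb R^\Lambda$, and each $\mathbb R^{S\cap\Lambda}$ is spanned by a subset of this basis. Intersections of such subspaces are again spanned by subsets. For linear $i$, it follows that
$$\bigcap_{S\ni i}\mathbb R^{S\cap\Lambda}=\mathbb R^{\{i\}\cup C(i)}$$
is spanned by $\{\beta_j:j\in J_i\}$ for some set of slots $J_i$.

For any $D\subseteq\Lambda$, the span of the vectors indexed by $\bigcup_{i\in D}J_i$ contains $\mathbb R^D$, so this union has at least $|D|$ elements. Hall's marriage theorem provides distinct slots $\pi(i)\in J_i$. This proves (4) for the linear features.

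Finally, suppose there are no companions, so that $B_{\pi(i)}\subseteq A_i$. For linear $i$, equality holds because $\psi_{\pi(i)}\ne0$. For curved $i$, the $L_S$-part in Def. 4(2) vanishes, either because $\Lambda=\emptyset$ or by Lem. 10(1). Thus $B_{\pi(i)}$ contains an open piece of $A_i$. ∎

### A.6 Proofs of Theorem 3, Corollary 4 and Proposition 6

*Proof of Thm. 3.* (1) Every support has a sample point outside the at most $p$ exceptions of Thm. 1. Since the candidate fits, the costs are equal at that point, and the support is matched. Thm. 2 now applies.

(2) Let $l\in C(i)$. Choose $a\in A_i\setminus\{0\}$ and a linear functional $\lambda$ with $\lambda(a)=1$. In the true dictionary, replace $\psi_i(\theta)=\theta$ by $\theta+\lambda(\theta)w_l$. Whenever $i$ is active, so is $l$, and
$$a_i+a_l=\big(a_i+\lambda(a_i)w_l\big)+\big(a_l-\lambda(a_i)w_l\big).$$
The new candidate therefore fits every sample. Its $i$-th feature contains $a+w_l$, which lies in no true feature by Lem. 10(1). ∎

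*Proof of Cor. 4.* For a single candidate, the exceptional set in Thm. 1 is null in each $Z_S$. Every support is therefore matched, and Thm. 2 gives recovery.

The learned code of any data point has total dimension at most $r$, by the cost inequality in Step 1 of App. A.4. Its summands lie in distinct true features of the same dimensions as their slots. By Lem. 10(1), they are the true summands. Since the data are slot-supported, $B_{\pi(i)}$ contains every line of $A_i$.

Additivity now supplies a code for every sum with $r_S\le r$, and Lem. 10(1) identifies its summands. ∎

*Proof of Prop. 6.* Fix nonzero points $a_i^0\in A_i^0$ for $i\in S$. Since $r_S\ge N$, some $W$ makes the spaces $W_iT_i^0$ span $\mathbb R^N$. This is witnessed by a nonzero minor, so it holds for almost every $W$. By Fubini's theorem, $f$ is almost surely a submersion at every sample point.

Each observed $x$ is then interior to $f(Z_S)$. For every matrix $F$ close to the identity, $F^{-1}x\in f(Z_S)$ at all sample points, so the dictionary $(FA_i)_i$ fits the sample. Choose such an $F$ that moves a nonzero vector of $A_1$ outside the null set $\bigcup_iA_i$. ∎

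### A.7 Proof of Theorem 5

**Step 1: Two normals.** In this setting, call $z$ regular if the $T_i$ are independent and there are $\nu,\nu'\perp T$ with two properties. First, every $Q_i^\nu$ is nondegenerate. Second, the operators $H_i=(Q_i^\nu)^{-1}Q_i^{\nu'}$ have pairwise disjoint complex spectra. This is an open condition.

For almost every $W$, almost every $z$ is regular. To see this, repeat the proof of Lem. 9 using Lem. 8(1), and define $\nu'(W)$ by replacing $\mathbf e_N$ with $\mathbf e_{N-1}$. The required conditions are the nonvanishing of $\det G$, of each $\det Q_i^\nu$, and of the pairwise resultants of the polynomials $\lambda\mapsto\det(Q_i^{\nu'}-\lambda Q_i^\nu)$. All of these are polynomial in $W$.

Row $N-1$ is unused in the witness of Lem. 9, because $r_S\le N-2$. Set this row of $W_i$ to $\kappa_i\nu_i$ for distinct real numbers $\kappa_i$. Then $H_i=\kappa_iI$, so none of the polynomials vanishes identically.

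**Step 2: Recombination.** Lem. 11 and Step 1 of App. A.4 apply unchanged. For each $S\in\mathcal S$, they give a learned support of total dimension $r_S$, and the fit implies $|\hat S|\ge|S|$. They also give a box on which
$$\sum_{j\in\hat S}\psi_j(\theta_j)=\sum_{i\in S}a_i(t),$$
where $t\mapsto(a_i(t))_i$ is a diffeomorphism onto an open set of regular points. With $U_j=\operatorname{im}D\psi_j(\theta_j)$, we have $T=\bigoplus_iT_i=\bigoplus_jU_j$.

**Step 3: The true encoder is additive in the learned slots.** Consider the forms $Q=\bigoplus_iQ_i^\nu$ and $Q'=\bigoplus_iQ_i^{\nu'}$ on $T$. Mixed derivatives of $\hat f$ across slots vanish, so the $U_j$ are mutually orthogonal for both forms. Since $Q$ is nondegenerate, $U_j$ is the $Q$-orthogonal complement of $\bigoplus_{j'\ne j}U_{j'}$. It follows that $H=Q^{-1}Q'=\bigoplus_iH_i$ preserves every $U_j$.

The $H_i$ have coprime characteristic polynomials, so each projection $\Pi_i:T\to T_i$ is a polynomial in $H$. For a coordinate $u$ of slot $j$, we conclude that
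$$\partial_ua_i=\Pi_i\partial_u\hat f\in U_j.$$

Let $v$ be a coordinate of another slot $j'$. The subspace $U_j$ does not depend on $v$, so $\partial_v\partial_ua_i\in U_j$. By symmetry, this derivative also lies in $U_{j'}$, and hence it is zero. Thus $a_i=\sum_j\alpha_{ij}(\theta_j)$ on the box, for analytic maps $\alpha_{ij}$.

**Step 4: Irreducibility.** For fixed $i$, the images of the $D\alpha_{ij}$ lie in the independent spaces $U_j$ and sum to $T_i$. Their ranks are lower semicontinuous and have constant sum $d_i$, so each rank is constant. By the constant rank theorem, the images of the $\alpha_{ij}$ are locally manifolds whose sum regularly parametrizes an open piece of $M_i$. Irreducibility leaves exactly one slot $\sigma(i)$ of positive rank.

The functions $\psi_j-\sum_{i:\sigma(i)=j}a_i$ depend on different slots and add up to zero, so each is constant. No $\psi_j$ is constant, so $\sigma$ is onto. As $|\hat S|\ge|S|$, it is a bijection. Locally we therefore have
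$$\psi_{\sigma(i)}=a_i+b_{i,S},\qquad\sum_{i\in S}b_{i,S}=0.$$

**Step 5: Gluing.** By (F2), the whole image of $\psi_{\sigma(i)}$ lies in $M_i+b_{i,S}$, and it contains an open piece of this manifold. If one slot serves $i$ in $S$ and $i'$ in $S'$, applying (F2) in both directions gives
$$M_i+b_{i,S}=M_{i'}+b_{i',S'}.$$

For almost every $W$, the $M_i$ have distinct diameters, because the diameter of $W_iM_i^0$ is positive and scales linearly with $W_i$. Hence $i=i'$. A nonempty compact set is invariant under no nonzero translation, so $b_{i,S}=b_{i,S'}$.

Distinct features thus use distinct slots. Since $\hat K\le K$, each feature has exactly one slot and one translation $b_i$, and (5) follows from Step 4. ∎
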